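# Sparse Group Lasso Convex Clustering Can Be Chaotic on Noisy Data

Claude

*Autonomous unpublished manuscript*

Convex clustering is advocated as a stable alternative to K-means, and its fitted centroids are indeed 1-Lipschitz in the data. We show that its exact clusters and selected features can nevertheless be chaotic. Consider sparse group lasso convex clustering with the Euclidean fusion norm, equal weights, and any mixing parameter $0<\alpha<1$. We construct mean matrices with polynomially bounded entries for which, under standard Gaussian noise, an exponentially small further perturbation redraws the selection among designated features, and the clustering they induce, almost independently. The law of this selection can be prescribed, up to an inverse polynomial error, to be any law sampled by a polynomial-size circuit. In contrast, for equal weights and polynomially bounded means and inverse tuning parameters, the output is stable at an inverse polynomial scale if the lasso term is removed or the $\ell_1$ fusion norm is used. Finally, for the Euclidean norm, any fixed weights, and any mean, we show that the exact output on Gaussian data is computable in polynomial time with high probability.

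## 1. Introduction

A clustering is useful only if it survives small changes of the data. This requirement is a main motivation for convex clustering [1–4], which replaces a combinatorial search by a strongly convex problem. For a data matrix $A\in\mathbb R^{n\times p}$, its objective is

$$f(X)=\frac12\|X-A\|_F^2+\gamma_1\sum_{i<i'}\omega_{ii'}\|X_{i\cdot}-X_{i'\cdot}\|_q. \tag{1}$$

To discard noninformative features, Wang et al. [5] added a group lasso penalty on the columns. Chen, Kong, and Li [6] added a lasso term as well and obtained Sparse Group Lasso Convex Clustering (SGLCC):

$$\min_X\ f(X)+\gamma_2\sum_{j=1}^p\big[(1-\alpha)u_j\|X_{\cdot j}\|_2+\alpha\|X_{\cdot j}\|_1\big]. \tag{2}$$

Equal rows of the minimizer $\widehat X$ form the clusters, and its nonzero columns are the selected features.

The stability of these methods is usually argued from the continuity of $\widehat X$ and from experiments [4, 7]. However, clusters and features are defined by exact equalities, about which continuity says nothing. More is known for (1) with equal weights. Chiquet et al. [8] characterized the clusters and proved that they are nested in $\gamma_1$. Dunlap and Mourrat [9] proved perturbation results for the parameter ranges in which a partition appears. Jiang and Vavasis [10] showed that the exact partition can be certified after finitely many iterations, away from finitely many parameter values. None of these results covers (2).

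Known negative results for sparse convex estimators concern exceptional inputs. Xu et al. [11] exploit ties between redundant features. Mairal and Yu [12] construct exponentially long lasso paths, but Li and Singer [13] show that a little noise in the design makes the path polynomial. One might therefore expect noisy data to lie at an inverse polynomial distance from any change in the output of (2).

In this paper, we prove that this expectation is false, already for the equal fusion weights assumed in the theory of [5, 6]. Our contributions are the following.

(1) For $q=2$ and $0<\alpha<1$, we construct a cube of data matrices, much wider than the noise, throughout which the output is chaotic. As one data entry ranges over *any* exponentially short interval, the selection among designated features follows a prescribed, efficiently samplable law, up to a small error.

(2) We prove a polynomial stability bound under Gaussian noise for the equal-weight models with $(q,\alpha)=(2,0)$ or $q=1$. The instability thus needs both the lasso term introduced in [6] and a fusion norm that couples the features.

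(3) For $q=2$ and arbitrary fixed weights, we compute the exact output on Gaussian data in polynomial time with high probability. Hence the class of laws in the first result cannot be enlarged.

We work in the smoothed setting of Spielman and Teng [14], with a worst-case mean and random noise. Our notion of chaos is a quantitative form of noise sensitivity [15]. Encoding circuits in convex programs is an old idea [16], as is extracting random bits from angle doubling. The difficulty here is that the penalty is fixed and fully symmetric, and that the noise in every entry is exponentially larger than the perturbation to be amplified.

Section 2 fixes notation. Section 3 states the results on instability and stability, and Section 4 treats exact computation. Section 5 concludes. The proofs for Section 3 are in the Supplementary Materials at the end.

## 2. Preliminaries

We write $|\cdot|$ for the largest absolute entry of a real vector or matrix, $\operatorname{dir}(x)=x/\|x\|_2$, and $d_{TV}$ for total variation distance. The letter $C$ denotes absolute constants. Since $A\mapsto\widehat X(A)$ is a proximal mapping,

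$$\|\widehat X(A)-\widehat X(A')\|_F\le\|A-A'\|_F. \tag{3}$$

The *output* $\operatorname{Out}(A)$ is the partition into clusters together with the set of selected features. It does not change when $A,\gamma_1,\gamma_2$ are multiplied by one positive number. The vector $\mathcal S_m(A)\in\{0,1\}^m$ records which of the first $m$ features are selected. *Equal weights* means $\omega_{ii'}=u_j=1$.

A *circuit* $\mathcal C:\{0,1\}^{m'}\to\{0,1\}^m$ is built from NAND gates and constants. Its size counts these together with its inputs and outputs. We write $\operatorname{law}(\mathcal C)$ for the law of its output on a uniformly random input.

## 3. Statistical Properties

We use the Gaussian case of the noise condition of [6], scaled to unit variance.

**A1:** $A=X^*+G$, where $X^*$ is deterministic and $G$ has independent standard normal entries.

### 3.1. Chaos and Universality

The main theorem holds for every noise matrix in a cube, so it needs no distributional assumption.

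**Theorem 1.** *Consider (2) with $q=2$, equal weights, and $0<\alpha<1$. There is an absolute constant $c$ such that the following holds for all integers $N\ge N_0(\alpha)$. Let $\mathcal C$ be a circuit of size at most $N^{1/3}$ with $m$ outputs, and let $B\in\{0,1\}^{n_0\times m}$ with $n_0\le N^2$. Then there are dimensions $n\le n_0+cN$ and $p\le cN$, parameters $\gamma_1,\gamma_2\in[1,N^c]$, an integer matrix $X^*$ with $|X^*|\le N^c$, and a matrix $E$ with one entry equal to one and the rest zero, with two properties.*

*(i) If $|A-X^*|\le2N$, then observations $i,i'\le n_0$ lie in the same cluster if and only if $B_{ij}=B_{i'j}$ for every selected feature $j\le m$.*

*(ii) If $|A-X^*|\le N$ and $t$ is uniform on any interval $I\subset[-N,N]$ of length at least $2^{-N}$, then*

$$d_{TV}\big(\mathcal S_m(A+tE),\ \operatorname{law}(\mathcal C)\big)\le\frac1N. \tag{4}$$

**Corollary 1.** *In the setting of Theorem 1, suppose that A1 holds. Let $A'=A+2^{-N/2}G'$, where $G'$ is an independent copy of $G$. For large $N$, the pair $(\mathcal S_m(A),\mathcal S_m(A'))$ is within total variation $3/N$ of two independent samples from $\operatorname{law}(\mathcal C)$.*

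For example, let $m$ be a power of two of order $N^{1/4}$, and let $\mathcal C$ output a uniformly random standard basis vector. Build $B$ from $m$ nonconstant columns of a Sylvester–Hadamard matrix of order $2m$, with rows repeated equally often. With probability $1-O(N^{-1/4})$, both runs split the first $n_0$ observations into two equal clusters, and each cluster of one run contains exactly half of each cluster of the other. When $n_0$ is of order $N$, the two data sets differ by $2^{-\Omega(n)}$. When $n_0$ is of order $N^2$, these observations make up all but a vanishing fraction of the sample.

*Remark 1.*

(1) Any number of noise columns with entries bounded by $N$ may be appended. The lasso term sets them to zero and nothing else changes. Thus the examples include the high-dimensional case with few informative features.

(2) Changing a constant of $\mathcal C$ changes a single entry of $X^*$. A fixed design can therefore run a randomized algorithm on an input written into the data.

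(3) The mean matrix is designed, and we make no such claim for typical mixtures. The theorem concerns the exact minimizer, which is also the object of the screening results in [5, 6]. By (3), the distinctions that fluctuate are exponentially small in $\widehat X$, so thresholding at a fixed tolerance will not resolve them.

### 3.2. Stability of the Neighboring Models

The next theorem shows that the method of [5] and the $\ell_1$ version of (2) behave differently.

**Theorem 2.** *Suppose that A1 holds, the weights are equal, and $\gamma_*=\min\{\gamma_1,\gamma_2\}>0$. Let either $(q,\alpha)=(2,0)$, or $q=1$ and $0\le\alpha\le1$. Then, for every $\varepsilon>0$,*

$$P\big(\exists A':\ \|A'-A\|_F\le\varepsilon,\ \operatorname{Out}(A')\ne\operatorname{Out}(A)\big)\le Cn^2p\Big(1+\frac{\sqrt p+\|X^*\|_F}{\gamma_*}\Big)\varepsilon. \tag{5}$$

*For $\gamma_2=0$ and $q\in\{1,2\}$, the same bound holds for the partition, with $\gamma_*=\gamma_1$.*

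In particular, on the data of Corollary 1, these models withstand even adversarial perturbations of inverse polynomial size with high probability.

## 4. Algorithmic Design

In this section, we take $q=2$ and show that the exact output remains computable despite Theorem 1.

### 4.1. Optimality Conditions

Write the penalty as $\sum_{\ell=1}^Kw_\ell\|\mathcal B_\ell X\|_2$, with one term for each pair of rows, each column, and each entry. Here $w_\ell\ge0$ and $\|\mathcal B_\ell\|\le\sqrt2$. Put $t_\ell=\|\mathcal B_\ell\widehat X\|_2$ and $\bar w=1+\sum_\ell w_\ell$.

The sets $\{A:t_\ell=0\}$ are semialgebraic, so their boundaries have measure zero. Hence the subspace $V=\bigcap_{t_\ell=0}\ker\mathcal B_\ell$ is constant near almost every $A$. There, $\widehat X$ is a critical point of a smooth function on $V$ with Hessian form

$$\mathcal H(x)=\|x\|_F^2+\sum_{t_\ell>0}\frac{w_\ell}{t_\ell}\|\Pi_\ell\mathcal B_\ell x\|_2^2,$$

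where $\Pi_\ell$ projects onto the orthogonal complement of $\mathcal B_\ell\widehat X$. The Jacobian $\mathcal J$ of $A\mapsto\widehat X$ is the inverse of this Hessian on $V$ and is zero on $V^\perp$. Thus $\mathcal J\succeq0$, and the Cauchy–Schwarz inequality gives

$$\langle g,\mathcal Jg\rangle\ge\langle g,x\rangle^2/\mathcal H(x)\qquad\text{for all } g \text{ and all } x\in V\setminus\{0\}. \tag{6}$$

### 4.2. Algorithm and Exactness Analysis

Given $0<\delta<1$, put $\eta=(\delta/(2np\bar w))^{C}$ with a large absolute constant $C$.

**Algorithm 1.**

1. Compute $X$ with $\|X-\widehat X\|_F\le\eta^K/4$.
2. Declare $t_\ell=0$ exactly when $\|\mathcal B_\ell X\|_2<\eta^K/2$, and read off the clusters and features.

**Theorem 3.** *Suppose that A1 holds, $q=2$, and the weights and parameters do not depend on $A$. With probability at least $1-\delta$, every nonzero $t_\ell$ is at least $\eta^K$, and Algorithm 1 returns $\operatorname{Out}(A)$. For rational weights and parameters, its running time is polynomial in their bit length, $n$, $p$, $\log(1/\delta)$, and $\log(2+|A|)$.*

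The approach resembles the gap estimates of Beier and Vöcking [17] for discrete problems.

*Proof.* Suppose that some $t_\ell$ lies in $(0,\eta^K)$. List the number 1 and the values $t_\ell\in(0,1)$ in decreasing order, and find the first ratio of consecutive terms below $\eta$. This gives $\rho\in[\eta^K,1]$ and an index $\ell$ with $0<t_\ell<\eta\rho$ such that no $t_k$ lies in $(t_\ell,\rho)$.

Call a term $k$ small if $t_k\le t_\ell$. For each column, form a graph on the rows and one extra vertex of value zero. Join two rows if their pair term is small. Join a row to the extra vertex if its entry term or the column term is small. Root each component, at the extra vertex when possible, and let $x_{ij}$ be $\widehat X_{ij}$ minus the value at the root.

Then $|x|\le nt_\ell$, and $\mathcal B_kx=\mathcal B_k\widehat X$ for every small $k$. Hence $x\in V$, the small terms contribute nothing to $\mathcal H(x)$, and $\mathcal H(x)\le2\bar wn^3p\,t_\ell^2/\rho$. For $g=\mathcal B_\ell^*\operatorname{dir}(\mathcal B_\ell\widehat X)$ we have $\langle g,x\rangle=t_\ell$, so (6) yields

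$$\langle g,\mathcal Jg\rangle\ge\rho/(2\bar wn^3p).$$

Let $\phi(t)=\log(1+t/\eta^{K+1})-\log(1+t)$. This function increases from zero and is bounded by $(K+1)\log(1/\eta)$. The field $\Xi_\ell(A)=\phi(t_\ell)g$, set to zero when $t_\ell=0$, is Lipschitz. It is the gradient of a convex function evaluated at $\widehat X$. Since $\mathcal J\succeq0$, its divergence is nonnegative almost everywhere, and is at least $\phi'(t_\ell)\langle g,\mathcal Jg\rangle$ where $t_\ell>0$.

On the event above, $\phi'(t_\ell)\ge1/(4\eta\rho)$, so the divergence is at least $1/(8\eta\bar wn^3p)$. Gaussian integration by parts gives

$$\mathbb E\operatorname{div}\Xi_\ell=\mathbb E\langle G,\Xi_\ell\rangle\le\sqrt{2np}\,(K+1)\log(1/\eta).$$

Markov's inequality and a union bound over the $K\le3(np)^2$ indices bound the probability of the event by $\delta$. Outside it, Step 2 is correct.

By (3), $A$ may be rounded to Frobenius accuracy $\eta^K/8$. By strong convexity, an objective gap of $\eta^{2K}/128$ then suffices for Step 1. The ellipsoid method [18] reaches this gap in the stated time. ∎

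*Remark 2.* Suppose that $X^*$, the weights, and the parameters are rational, with polynomial bit length. Sampling $G$ to polynomially many digits and running Algorithm 1 is then a polynomial-size circuit. So, for rational $0<\alpha<1$ and up to inverse polynomial error, the possible laws of $\mathcal S_m(A)$ are exactly the laws sampled by polynomial-size circuits.

## 5. Conclusion

Convexity does not guarantee that the clusters and features reported by SGLCC are stable. With the Euclidean norm, equal weights, and $0<\alpha<1$, there are means for which the method acts as a programmable random generator, seeded by exponentially small digits of the data. For equal weights and polynomially scaled instances, removing the lasso term or using $\ell_1$ fusion restores polynomial stability. We have not settled stability for $(q,\alpha)=(2,1)$, for $q=\infty$, or for data-dependent nearest-neighbor weights.

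## Supplementary Materials

In the proof of Theorem 1, ratios of column norms carry real numbers, and each block of three observations performs one arithmetic operation on them. These operations iterate the angle-doubling map and feed its digits to $\mathcal C$. In S.1–S.5, $N$ is large and $\epsilon=N^{-4}$.

### S.1. Programs and Gates

Let $\varsigma(y)=3y^2-2y^3$, and let $\Phi(w)=w^2(2-|w|^2)$ for $w\in\mathbb C$. A *program* is a sequence of maps $F_1,F_2,\dots$ in which each output coordinate is one of the following polynomials in at most two input coordinates:

$$0,\quad1,\quad y,\quad\tfrac{1+y}2,\quad\varsigma(y),\quad1-\varsigma(y)\varsigma(y'),\quad\operatorname{Re}\Phi(y+\mathrm iy'),\quad\operatorname{Im}\Phi(y+\mathrm iy'). \tag{7}$$

The *box* is the set where all coordinates lie in $[-2,2]$. Fix $c_0$ so that these polynomials are at least $1-c_0$ on the box. We represent $y$ by the positive *signal* $s=y+c_0$.

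A *gate* has a set $J$ of at most three inputs, a distinguished input $a\in J$, and parameters $\Gamma>0$, $\kappa\in\mathbb R$, and $\lambda_j\ne0$. It computes

$$g(s)=\Gamma s_a\big(\kappa+\chi(s)\big),\qquad\chi(s)=\frac{\lambda_as_a}{\big(\sum_{j\in J}\lambda_j^2s_j^2\big)^{1/2}}. \tag{8}$$

The choice $J=\{a\}$, $\lambda_a=1$, $\kappa=0$ multiplies a signal by $\Gamma$, and copies it if $\Gamma=1$. A *network* consists of layers of gates, each reading the preceding layer. Every layer contains a *reference* signal equal to 1, copied from the preceding reference.

**Lemma 1.** *Each polynomial in (7) is computed on the box by a network with $O(1)$ gates and a common depth $d_0=O(1)$, with an error whose size and Lipschitz constant are at most $\epsilon/2$. All signals, $\Gamma$, and $|\lambda_j|$ lie in $[1/R,R]$, and $|\kappa|\le R$, where $R=N^C$.*

*Proof.* Take $\lambda_a=\pm\eta$, $\lambda_j=1$ for $j\ne a$, $\Gamma=1/\eta$, and $\kappa=\eta\kappa'$. As $\eta\to0$, the gate tends to

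$$\kappa's_a\pm s_a^2\Big(\sum_{j\ne a}s_j^2\Big)^{-1/2}.$$

For inputs in $[1/H,H]$, the $C^1$ error is $H^{O(1)}\eta^2$. Using the reference as one input, we obtain $s^2$, $\kappa'\pm1/s$, and $(s^2+s'^2)^{-1/2}$. Composing with a reciprocal gives $\kappa'\pm s$ and $(s^2+s'^2)^{1/2}$. Addition follows from

$$\sqrt2\,\big((H+s)^2+(H+s')^2\big)^{1/2}-2H=s+s'+O(1/H),$$

which holds in $C^1$ on bounded sets. Take $H$ to be a large power of $N$, and then $1/\eta$ a large power of $H$.

Consider the polynomials that can be approximated in this way after adding a constant that makes them positive. They include the coordinates and are closed under sums, real multiples, and squares. Hence they include all polynomials. Copy gates equalize the depths and make the inputs of a gate distinct. ∎

We produce the constants 0 and 1 exactly, from the reference alone, with $\lambda_a=\Gamma=1$ and $\kappa=c_0-1$ or $c_0$. Since $\kappa$ will enter only one entry of $X^*$, this gives Remark 1(2).

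A *comparator* is a gate that reads a signal $s_a=y+c_0$ and the reference, with $\lambda_j=\Gamma=1$, and with $\kappa$ chosen so that $\kappa+\chi=0$ at $y=1/2$. Then $\kappa+\chi$ has the sign of $y-1/2$, and is bounded away from zero for $y$ near 0 or 1.

### S.2. The Mean Matrix

Take a program with $O(N)$ coordinates in total, initial state $(1,0)$, and $m$ final coordinates. Convert it to a network by Lemma 1 and append $m$ comparators. Layer 0 consists of three *sources*, with signals $s^*=(1,c_0+1,c_0)$.

We take $R$ to be an integer with $R\ge n,p$. The notation $O_*(x)$ means a quantity bounded in absolute value by $R^Cx$. Let $\mu=R^{-C_1}$, where the integer $C_1$ is large compared with all these exponents, none of which depends on $C_1$. Set

$$\gamma_1=1,\quad U=(1-\alpha)\gamma_2=\mu^{-4},\quad\tau=\alpha\gamma_2,\quad\nu=\mu^2,\quad D=\gamma_2\mu^{-3}.$$

For $N\ge N_0(\alpha)$, we have $\mu^{-3}\le\tau\le\gamma_2\le\mu^{-5}$.

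There is one column for each source and each gate, with the comparators numbered $1,\dots,m$. There is also an *anchor* column, labeled 0. The rows are divided into blocks, and $X^*_{i0}=bD$ on the $b$th block. The blocks and the remaining nonzero entries are as follows.

- The *body* consists of the first $n_0$ rows, with $X^*_{ih}=(\tau+1/\mu)B_{ih}$ for $1\le h\le m$.
- A source with column $h$ has one row $v$, with $X^*_{vh}=\tau+U+\mu s_h^*$.
- A gate with column $h$ has three rows $d,v,o$. Put $e=\Gamma/\sqrt{1+\Gamma^2}$ and $\bar e=1/\sqrt{1+\Gamma^2}$, both at least $1/(2R)$, and set

$$X^*_{dj}=\tau\operatorname{sign}\lambda_j+\lambda_j/\mu\ \ (j\in J),\qquad X^*_{va}=\tau+\kappa+\bar e,\qquad X^*_{vh}=\tau+U+e.$$

We call $(v,h)$ the *main entry* of column $h$. The matrix $E$ marks the main entry of the third source.

Assume from now on that $|A-X^*|\le\nu$. Write $X=\widehat X(A)$ and $r_j=\|X_{\cdot j}\|_2/U$. The optimality conditions are

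$$A_{ij}=X_{ij}+\sum_{i'\ne i}z_{ii',j}+f_{ij}+\tau\sigma_{ij}. \tag{9}$$

Here $z_{ii'}=-z_{i'i}$, $\|z_{ii'}\|_2\le1$, $\|f_{\cdot j}\|_2\le U$, and $|\sigma_{ij}|\le1$. Moreover, $z_{ii'}=\operatorname{dir}(X_{i\cdot}-X_{i'\cdot})$ for distinct rows, $f_{\cdot j}=X_{\cdot j}/r_j$ for nonzero columns, and $\sigma_{ij}=\operatorname{sign}X_{ij}$ for nonzero entries. We record four consequences.

**(a) Signs.** If $X_{ij}\ne0$, then $|X_{ij}|+|f_{ij}|$ is within $n$ of $\sigma_{ij}A_{ij}-\tau$. So $X_{ij}$ vanishes wherever $X^*_{ij}$ does, and never has the opposite sign. Also $|X_{ij}|\le2U$ for $j\ne0$. Conversely, a zero entry in a nonzero column requires $|A_{ij}|\le\tau+n$.

**(b) Loads.** In a nonzero column $h\ne0$, (a) gives $f_{ih}=O_*(1/\mu)$ away from the main entry. Thus the *load* of the column satisfies

$$L_h:=U-f_{vh}=U-\Big(U^2-\sum_{i\ne v}f_{ih}^2\Big)^{1/2}=O_*(\mu^2). \tag{10}$$

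This bound holds whatever happens in later layers.

**(c) Other blocks.** We have $X_{i0}=bD+O(\gamma_2)$ on block $b$. Let $Z_i$ be the sum of $z_{ii'}$ over the rows $i'$ outside the block of $i$. Each summand is within $O_*(U/D)$ of plus or minus the anchor basis vector, with the sign fixed by the order of the blocks. So $Z_i$ is within $\nu$ of a multiple of that vector which depends only on the block.

**(d) The anchor within a block.** If rows $i,i'$ of a gate block are distinct in $X$, then $|z_{ii',0}|\le4\nu$. To see this, we may assume $X_{i0}>X_{i'0}$. Split the block at a level between these two values. In column 0, subtract the average of (9) over the lower part from its average over the upper part. The $X$ and $f$ terms contribute positively, and pairs inside a part cancel. Each crossing pair contributes positively, with coefficient at least one. The data and the $Z$ terms contribute at most $4\nu$ in absolute value.

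For rows of gate blocks, define

$$\xi_{ij}=A_{ij}-X^*_{ij}-Z_{ij}-X_{ij}\ \ (j\ne0),\qquad\xi_{i0}=A_{i0}-Z_{i0}-X_{i0}-f_{i0}-\tau.$$

Put $\theta=\langle A-X^*,E\rangle/\mu$. The symbol $\Delta$ denotes the difference of a quantity between two matrices in the cube $|A-X^*|\le\nu$ that differ only in the marked entry. By (3), $\|\Delta X\|_F\le\mu|\Delta\theta|$. The map $\operatorname{dir}$ has Lipschitz constant $O(1/D)$ on vectors of length at least $D/2$. Therefore

$$|\Delta Z|\le\nu\mu|\Delta\theta|,\qquad|\Delta\xi|\le3\mu|\Delta\theta|. \tag{11}$$

### S.3. One Gate

The actual signals of a layer are $s_j=r_j/r_{\rm ref}$, where "ref" is its reference column. Call the layer *regular* if its columns are nonzero, $r_{\rm ref}\le1/U$, and all $s_j\in[1/(2R),2R]$.

**Lemma 2.** *Consider a gate with column $h$ that reads a regular layer with signals $s$.*

*(i) If $X_{\cdot h}=0$, then $\kappa+\chi(s)\le R^C\mu$.*

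*(ii) If $X_{\cdot h}\ne0$, then $\kappa+\chi(s)\ge-R^C\mu$, and $\mathrm{err}_h:=Ur_h/r_{\rm ref}-g(s)=O_*(\mu)$.*

*(iii) If the layer is regular and $X_{\cdot h}\ne0$ for both data matrices, then, with $\delta=|\Delta s|+|\Delta\theta|$,*

$$\Delta\mathrm{err}_h=O_*(\mu\delta+|\Delta L_h|),\qquad|\Delta f_{dj}|+|\Delta f_{va}|=O_*\big((\delta+|\Delta L_h|)/\mu\big)\quad(j\in J).$$

*Proof.* By (a), $X_{dj}\ne0$ for $j\in J$, and $(1+r_j)f_{dj}=\lambda_j/\mu+O(n)$. Hence

$$X_{dj}=(\lambda_jr_j/\mu)(1+O_*(\mu)).$$

Also $0\le X_{va}=O_*(r_a)$, and row $o$ vanishes outside the anchor. So row $d$ differs from rows $v$ and $o$.

(i) Here $z_{vd,h}=0$, so (9) at $(v,h)$ gives $z_{vo,h}\ge e-2\nu>0$. Rows $v$ and $o$ both vanish in column $h$, so they must coincide. Then $X_{va}=f_{va}=0$, and $z_{dv,a}=\chi+O_*(\mu)$ by (d). Now (9) at $(v,a)$ gives $z_{vo,a}\ge\kappa+\bar e+\chi-R^C\mu$. On the other hand, $\|z_{vo}\|_2\le1$ forces $z_{vo,a}\le\bar e+R^C\nu$.

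(ii) By (10), $X_{vh}>0$, so the three rows are distinct. Equation (9) gives

$$X_{vh}+z_{vo,h}+z_{vd,h}=e+O_*(\mu^2),$$

with three positive terms on the left. The unit vector $z_{vo}$ is supported on $\{a,h,0\}$, and $z_{vo,a}\ge0$. By (d), it follows that $z_{vo,a}\ge\bar e/2$. Thus $X_{va}>0$ and $\|X_{v\cdot}-X_{o\cdot}\|_2=O_*(r_a)$. Set

$$P=\frac{\mu(X_{d\cdot}-X_{o\cdot})}{r_a},\qquad Q=\frac{X_{v\cdot}-X_{o\cdot}}{r_a},\qquad W=\operatorname{dir}(P-\mu Q)-\operatorname{dir}(P).$$

Then $P,Q=O_*(1)$ and $P_a\operatorname{sign}\lambda_a\ge1/(2R)$. On the convex region defined by these bounds, $W$ and its derivative are $O_*(\mu)$. The equations (9) at the entries $(d,j)$, $(d,0)$, $(v,0)$, $(v,h)$, $(v,a)$ read

$$\begin{aligned}
(s_a/s_j)P_j&=\lambda_j+\zeta_{dj},&\zeta_{dj}&=\mu\big(\xi_{dj}-2\operatorname{dir}(P)_j-W_j\big),\\
\operatorname{dir}(P)_0&=\zeta_{d0},&\zeta_{d0}&=(\xi_{d0}-W_0)/2,\\
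\operatorname{dir}(Q)_0&=\zeta_{v0},&\zeta_{v0}&=\xi_{v0}+\zeta_{d0}+W_0,\\
\operatorname{dir}(Q)_h&=e+\zeta_{vh},&\zeta_{vh}&=\xi_{vh}+L_h+W_h,\\
Q_a+\operatorname{dir}(Q)_a-\operatorname{dir}(P)_a&=\kappa+\bar e+\zeta_{va},\quad&\zeta_{va}&=\xi_{va}+W_a.
\end{aligned}\tag{12}$$

By (b)–(d) and the bounds on $X$ just obtained, $\zeta=O_*(\mu)$.

Given $s$ and $\zeta$, the equations on the left can be solved explicitly in order. They give $P_j$, then $P_0$, then $\operatorname{dir}(Q)$, then $Q_a$, and finally $Q=Q_a\operatorname{dir}(Q)/\operatorname{dir}(Q)_a$. All denominators and radicands are at least $R^{-C}$. Hence $(P,Q)=\Psi(s,\zeta)$, where $\Psi$ and its first two derivatives are $O_*(1)$ on the convex set where $s_j\in[1/(2R),2R]$ and $|\zeta|\le R^C\mu$.

At $\zeta=0$, this solution has $Q_a=\kappa+\chi$ and $Q_h=\Gamma(\kappa+\chi)$. Part (ii) follows because the actual solution satisfies

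$$Q_a>0,\qquad Ur_h/r_{\rm ref}=s_aQ_h/(1-L_h/U).$$

(iii) By (11) and (12),

$$\Delta\zeta=O_*\big(\mu|\Delta\theta|+|\Delta L_h|+\mu|\Delta(P,Q)|\big),\qquad\Delta(P,Q)=O_*(|\Delta s|+|\Delta\zeta|).$$

Absorbing the last term of the first bound gives $\Delta(P,Q)=O_*(\delta+|\Delta L_h|)$ and $\Delta\zeta=O_*(\mu\delta+|\Delta L_h|)$. The bound on second derivatives gives

$$\Delta[\Psi(s,\zeta)-\Psi(s,0)]=O_*(\mu|\Delta s|+|\Delta\zeta|),$$

which proves the first estimate. The second follows from $f_{dj}=s_aP_j/(\mu s_j)$ and $f_{va}=Q_a$. ∎

### S.4. The Whole Network

Let $y_k$ be the state represented by the actual signals of layer $kd_0$. The next lemma shows that the simulation errors are small and also vary little with the input. The second property prevents them from masking an exponentially small perturbation.

**Lemma 3.** *We have $|y_0-(1,0)|\le\epsilon$. If $y_0,\dots,y_{k-1}$ lie in the box, then all layers up to $kd_0$ are regular, and*

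$$|y_k-F_k(y_{k-1})|\le\epsilon. \tag{13}$$

*If $y_0,\dots,y_{T-1}$ lie in the box for both data matrices, then, for $1\le k\le T$,*

$$\begin{aligned}|\Delta y_0-(0,\Delta\theta)|&\le\epsilon\big(|\Delta\theta|+\epsilon^T\big),\\ |\Delta[y_k-F_k(y_{k-1})]|&\le\epsilon\big(|\Delta y_{k-1}|+|\Delta\theta|+\epsilon^{T-k}\big).\end{aligned} \tag{14}$$

*Proof.* A source column cannot vanish, since (9) would then give $A_{vh}\le\tau+U+\nu$. Hence

$$X_{vh}=\mu s_h^*+(A-X^*)_{vh}-Z_{vh}+L_h,\qquad r_h=X_{vh}/(U-L_h). \tag{15}$$

So layer 0 is regular, with signals $s^*+O_*(\mu)$. Gates have first and second derivatives $O_*(1)$ on the convex set $[1/(2R),2R]^J$. Apply Lemma 2 through the $d_0$ layers of one step. Part (i) excludes zero columns, because the ideal signals are at least $1/R$. Part (ii) keeps the actual signals within $O_*(\mu)$ of the ideal ones started from $y_{k-1}$. Together with Lemma 1, this proves regularity and (13).

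For (14), we must control the influence of later layers on earlier ones. Put $l_*=Td_0$. For layer $l$, let $\delta_l=|\Delta s|+|\Delta\theta|$ and $b_l=\max_h|\Delta L_h|$. Lemma 2(iii) and (10) give, for some $\Lambda=R^C$ and all $l<l_*$,

$$\delta_{l+1}\le\Lambda(\delta_l+b_{l+1}),\qquad b_l\le\Lambda\mu^2(\delta_l+b_{l+1}),\qquad b_{l_*}\le\Lambda\mu^2.$$

We claim that

$$b_l\le2\Lambda\mu^2\delta_l+\Lambda\mu^{l_*-l+2}. \tag{16}$$

This holds for $l=l_*$. If it holds for $l+1$, insert the bound on $\delta_{l+1}$ and use $2\Lambda\mu\le1$ to obtain

$$b_{l+1}\le4\Lambda^2\mu^2\delta_l+2\Lambda\mu^{l_*-l+1}. \tag{17}$$

Substitution into the bound on $b_l$ proves (16).

By (17) and Lemma 2(iii), the error made between layers $l$ and $l+1$ has difference $O_*(\mu)(\delta_l+\mu^{l_*-l})$. The bounds on the first two derivatives of the gates preserve an estimate of this form through $d_0$ layers. Adding the error from Lemma 1 gives the second line of (14). Finally, (11) and (15) give

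$$\Delta y_0=(0,\Delta\theta)+O_*(\mu|\Delta\theta|+b_0/\mu).$$

Inserting (16) and absorbing the resulting multiple of $|\Delta y_0|$ gives the first line. ∎

### S.5. Proof of Theorem 1

*Step 1: angle doubling.* Let $m'$ be the number of inputs of $\mathcal C$. Put

$$k_i=2N+(i-1)\lceil2\log_2N\rceil,\qquad T=k_{m'+1}\le3N.$$

For $T$ steps, the program applies $\Phi$ to its first two coordinates, viewed as a complex number $w_k$. For each $i\le m'$, step $k_i+1$ also stores $(1+\operatorname{Im}w_{k_i})/2$ in a new register, which is then copied until step $T$.

Near the unit circle, $\Phi$ doubles the argument and sends the modulus $\rho$ to $1-(1-\rho^2)^2$. By (13) and induction, $w_k=\rho_k\exp(\mathrm i\varphi_k)$ with $|\rho_k-1|\le2\epsilon$. The real numbers $\varphi_k$ can be chosen so that $\varphi_0$ and $\varphi_k-2\varphi_{k-1}$ are $O(\epsilon)$. Registers drift by at most $T\epsilon$. So the states stay in the box for every $A$ in the cube, and (14) applies.

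Let $M_k$ be the largest of $|\Delta\theta|$, $|\Delta\varphi_k|$, $|\Delta\rho_k|$, and the absolute differences of the registers at step $k$. We have

$$\varphi_k-2\varphi_{k-1}=\arg\big(w_k/\Phi(w_{k-1})\big),\qquad\rho_k=|\Phi(w_{k-1})|\,\big|w_k/\Phi(w_{k-1})\big|.$$

Thus (13) and (14) imply

$$|\Delta\varphi_k-2\Delta\varphi_{k-1}|\le C\epsilon(M_{k-1}+\epsilon^{T-k}),\qquad M_k\le(2+C\epsilon)M_{k-1}+C\epsilon^{T-k+1}.$$

Initially, $|\Delta\varphi_0-\Delta\theta|\le C\epsilon(|\Delta\theta|+\epsilon^T)$ and $M_0\le C(|\Delta\theta|+\epsilon^{T+1})$. Since $T\epsilon\le1$, the second recursion gives $M_k\le C(2^k|\Delta\theta|+\epsilon^{T-k+1})$. Summing the first then gives

$$|\Delta\varphi_k-2^k\Delta\theta|\le C\epsilon\big(T2^k|\Delta\theta|+1\big),\qquad k\le T. \tag{18}$$

*Step 2: fair bits.* Fix all unmarked entries of $A$. Call an interval of admissible values of $\theta$ an *$i$-window* if its length is $2\pi2^{-k_i}$. On an $i$-window, (18) shows that $\varphi_{k_i}$ is within $O(N^{-3})$ of an affine function that increases by exactly $2\pi$.

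The set where the sine of this affine function is at least $N^{-2}$ consists of at most two intervals. It occupies a fraction at least $1/2-N^{-2}$ of the window. Hence it contains disjoint $(i+1)$-windows occupying a fraction at least $1/2-3N^{-2}$. On these, register $i$ at step $T$ exceeds $1/2+N^{-2}/4$. The symmetric statement holds for values below $1/2-N^{-2}/4$.

Now let $\theta$ be uniform on an admissible interval of length at least $2^{-N}\mu/(3N)$. Since $k_1=2N$, disjoint 1-windows cover all but a fraction $N^{-2}$ of it. Iterating the preceding construction yields disjoint events $\mathcal E_b$, for $b\in\{0,1\}^{m'}$, with

$$P(\mathcal E_b)\ge(1-N^{-2})(1/2-3N^{-2})^{m'}\ge2^{-m'}(1-1/N). \tag{19}$$

On $\mathcal E_b$, each register $i$ lies on the same side of $1/2$ as $b_i$, at distance at least $N^{-2}/4$.

*Step 3: the circuit.* The program next applies $\varsigma$ to every register $C\log N$ times. This map multiplies $|y-1/2|$ by at least $11/8$ while $|y-1/2|\le1/4$. It satisfies $|\varsigma(y)|\le3.5y^2$ for $|y|\le1/4$, and the symmetric bound near 1. By (13), on $\mathcal E_b$ the registers end within $2\epsilon$ of $b$.

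The program then evaluates $\mathcal C$, using $1-\varsigma(y)\varsigma(y')$ for NAND and $\varsigma$ for copying. Both have zero gradient at Boolean inputs, so the error stays at most $2\epsilon$. By Lemma 2(i) and (ii), comparator column $h$ is nonzero exactly when $\mathcal C(b)_h=1$. Thus $\mathcal S_m=\mathcal C(b)$ on $\mathcal E_b$, and (19) gives total variation distance at most $1/N$.

The first $2N$ steps have width two. The remaining $O(N^{1/3}\log N)$ steps have width $O(N^{1/3})$. So the network has $O(N)$ gates, as required.

*Step 4: the clusters.* Let $h\le m$ be a selected comparator column. By (a), a body entry $X_{ih}$ is nonzero exactly when $B_{ih}=1$. Body rows that disagree on such a column are therefore distinct.

Suppose instead that body rows $i,i'$ agree in $B$ on all selected columns, and that $x=X_{i\cdot}-X_{i'\cdot}\ne0$. Their means agree on the support of $x$. Subtract the two rows of (9) and take the inner product with $x$. The pair $(i,i')$ contributes $2\|x\|_2$. The other penalty terms contribute nonnegatively, by monotonicity of subgradients and by $f_{\cdot j}=X_{\cdot j}/r_j$. Hence

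$$\|x\|_2^2+2\|x\|_2\le\langle A_{i\cdot}-A_{i'\cdot},x\rangle\le2\nu\sqrt p\,\|x\|_2,$$

which is impossible because $\nu\sqrt p<1$.

*Step 5: scaling.* Multiply $X^*,\gamma_1,\gamma_2$ by $3N/\nu$, and round $X^*$ to integers. The cube of radius $2N$ about the rounded matrix lies inside the scaled cube. An interval of length $2^{-N}$ in $t$ corresponds to one of length $2^{-N}\mu/(3N)$ in $\theta$. All entries and parameters are at most $N^c$. Step 4 gives (i), and Steps 2 and 3 give (ii). ∎

### S.6. Proof of Corollary 1

Let $\sigma$ equal $1$ or $2^{-N/2}$. Averaging the $\mathcal N(0,\sigma^2)$ density over consecutive intervals of length $2^{-N}$ changes it by $O(2^{-N}/\sigma)$ in total variation. Its mass outside $[-N,N]$ is exponentially small, as is the probability that $|G|$ or $|G'|$ exceeds $N/2$.

Condition on the unmarked entries of $G$ and apply (4). This shows that $\mathcal S_m(A)$ is within $1/N+O(2^{-N/2})$ of $\operatorname{law}(\mathcal C)$. Next, condition on $A$ and on the unmarked entries of $G'$. Outside the exceptional event, (4) gives the same bound for the conditional law of $\mathcal S_m(A')$. Adding the two errors proves the claim. ∎

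### S.7. Proof of Theorem 2

*The case $(q,\alpha)=(2,0)$.* We extend the cluster criterion of [8] to the column penalty. For a partition and a feature set $S$, let $V$ be the space of matrices whose rows are constant on each class and whose columns vanish outside $S$. Let $V(A)$ be the space given by $\operatorname{Out}(A)$.

Split the penalty as $\Omega_V+\Omega'$, where $\Omega_V$ collects the within-class pairs and the columns outside $S$. Put $\mathcal D_V=\partial\Omega_V(0)\subset V^\perp$. We have $\Omega_V(X)\ge\gamma_*\|X\|_F$ on $V^\perp$, so $\mathcal D_V$ contains the ball of radius $\gamma_*$ in $V^\perp$.

The function $\Omega'$ is invariant under within-class permutations and under sign changes of columns outside $S$. The fixed space of this group is $V$. Two facts follow.

First, $A\in V+\mathcal D_V$ for $V=V(A)$. Indeed, $\Omega'$ is differentiable at $\widehat X$, and its gradient lies in $V$ by invariance.

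Second, for any $V$, the condition $A\in V+\mathcal D_V$ implies $V(A)\subset V$. Write $A=A_V+Y$ with $A_V\in V$ and $Y\in\mathcal D_V$. Up to a constant, the objective is

$$\tfrac12\|X-A_V\|_F^2+\Omega'(X)+[\Omega_V(X)-\langle Y,X\rangle].$$

The bracket is nonnegative and vanishes on $V$. Averaging $X$ over the group therefore lowers the objective strictly, unless $X\in V$.

These facts show that $V(\beta A)$ is nondecreasing in $\beta>0$. Let $\delta=\varepsilon/\gamma_*$. We may assume $\delta\le1/2$, since otherwise (5) is trivial. By the ball inclusion, every $A'$ with $\|A'-A\|_F\le\varepsilon$ satisfies

$$V\big(A/(1+\delta)\big)\subset V(A')\subset V\big(A/(1-\delta)\big).$$

Let $\psi\le n+p$ be the number of clusters plus the number of selected features. It increases strictly with $V$. Hence the probability in (5) is at most

$$\mathbb E\,\psi\Big(\frac A{1-\delta}\Big)-\mathbb E\,\psi\Big(\frac A{1+\delta}\Big)\le C(n+p)\big(\sqrt{np}+\|X^*\|_F\big)\delta. \tag{20}$$

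The last step is Pinsker's inequality, since the two Gaussian laws have relative entropy $O(\delta^2(np+\|X^*\|_F^2))$. For $\gamma_2=0$, the same proof applies to the partition, with $S$ always the set of all columns.

*The case $q=1$.* The columns decouple. For a data column $a$, let $y$ be the solution with $\gamma_2=0$, and let $\tilde y$ be its soft thresholding at $\alpha\gamma_2$. The fitted column is

$$\big(1-(1-\alpha)\gamma_2/\|\tilde y\|_2\big)_+\,\tilde y,$$

interpreted as zero when $\tilde y=0$. This known decomposition [19] holds because both shrinkage steps preserve weak order and weak signs, so the earlier subgradients remain valid.

The output is thus determined by three items in each column.

1. *The ties in $y$.* These are covered by (20) with $p=1$ and $\gamma_2=0$.
2. *The position of each $y_i$ relative to $\pm\alpha\gamma_2$.* The map $a\mapsto y$ is 1-Lipschitz and commutes with adding a constant vector. The average of $a$ is independent of the centered column and has density at most $\sqrt n$. So some $y_i$ is within $\varepsilon$ of $\pm\alpha\gamma_2$ with probability at most $4n^{3/2}\varepsilon$.
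3. *Whether the fitted column vanishes.* This happens exactly when $a$ lies in the subdifferential of the column's whole penalty at zero. That convex set contains the ball of radius $\gamma_2$. The scaling argument for (20) therefore applies, with $\psi$ the indicator of its complement.

A union bound over the columns gives (5). For $\gamma_2=0$, only the first item is needed. ∎
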